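\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pas}{\mathsf{P}}
\newcommand{\vect}{\operatorname{Vec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lo}{\preccurlyeq}

\title{Near-optimal ReLU approximation of binary affine refinement iterates
with stage-dependent analytic forcing via modular cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
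We study vector-valued binary affine refinement with a finitely supported real
matrix mask and a preserved support window. The forcing is continuous, is
uniformly analytic on the unit cells, and may change at every stage. We prove
that the $n$-th iterate can be approximated uniformly within $2^{-n}$ by a ReLU
network of size $n^{3/2+o(1)}$. The exponent $3/2$ is optimal, in the worst case
over the forcing, whenever the transition matrices have positive joint spectral
radius. For lacunary Fourier sums with an integer base we obtain the upper bound
$n^{5/4+o(1)}$. In particular, the Weierstrass function with an integer base can
be approximated within $\varepsilon$ with size
$(\log 1/\varepsilon)^{5/4+o(1)}$. The standard termwise constructions have
exponent $3$ in both problems. Our networks may have skip connections, and their
width and real weights are unrestricted.

The construction runs the cascade modulo a product of many primes and performs
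only one reduction, at the very end. In this arithmetic, $B$ registers can be
multiplied by an arbitrarily high fixed power of a variable $j$-bit integer at
cost $(B+j)n^{o(1)}$. As a result, an average refinement stage costs much less
than one multiplication at the target accuracy.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Refinement equations are among the few settings in which the benefit of depth in
a ReLU network can be worked out in detail. Daubechies et al.\ \cite{DDD} showed
that $n$ steps of a scalar binary cascade, started from a continuous piecewise
linear (CPwL) function, are realized exactly by a network of size $O(n)$. This
has been extended to vector-valued refinement \cite{loop}, to affine refinement
\cite{memory,GB}, to nonstationary masks \cite{LW}, and to lattices
\cite{lattice}. In particular, Gantumur and Bolorkhuu \cite{GB} treat arbitrary
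binary matrix masks with stage-dependent forcing from a finite-dimensional CPwL
family. In all these results a refinement stage has bounded cost.

The best-known affine refinement equation is not of this kind. The Weierstrass
function
\begin{equation}\label{eq:weier}
  w_{a,\lambda}(x)=\sum_{k\ge0}a^k\cos(2\pi\lambda^kx),
  \qquad 0<a<1,\quad \lambda\in\{2,3,\dots\},
\end{equation}
solves $w(x)=a\,w(\lambda x)+\cos 2\pi x$, and the forcing is analytic. Exact
realization is then impossible, and the natural question is the cost of $n$
stages at accuracy $2^{-n}$.

The standard constructions approximate one analytic function of one variable
within $2^{-n}$ with size $O(n^2)$ \cite{EW,OSZ}; see \cite{LSW} for recent
bounds in terms of width and depth. Applying them to each stage gives size
$O(n^3)$. This is also the bound obtained for the Weierstrass function by
Elbr\"achter et al.\ \cite{EPGB}, at fixed width. No improvement for a single
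function can bring a termwise construction below $n^2$, because counting linear
pieces shows that every non-affine smooth function needs size $\Omega(n)$;
cf.\ \cite{Y17}.

We show that the stages can share most of their work, and we determine the
resulting exponent. With arbitrary analytic forcing, the cost per stage is
$n^{1/2+o(1)}$.

\subsection{Main results}

A \emph{network} is a feedforward network on an acyclic graph, with ReLU hidden
neurons, affine outputs, and arbitrary real weights and biases. Connections may
skip layers. Its \emph{size} is the number of neurons plus the number of
connections. Logarithms are binary, vectors carry the max norm, and matrices
carry the induced norm.

Let
\[
  (Vf)(t)=\sum_{j\in\Z}A_jf(2t-j),\qquad A_j\in\R^{d\times d},
\]
with finitely many nonzero $A_j$. We assume throughout that $V$ maps functions
supported in $[0,L]$ to functions supported in $[0,L]$, for a fixed integer
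$L\ge1$. For $\rho>0$, let $\mathcal A_\rho$ consist of the continuous functions
$B:\R\to\R^d$ supported in $[0,L]$ with the following property: for
$i=0,\dots,L-1$, each coordinate of $[0,1]\ni x\mapsto B(x+i)$ extends to a
holomorphic function of modulus at most $1$ on
\[
  \Omega_\rho=\{z\in\C:\dist(z,[0,1])<\rho\}.
\]
Given $B_0,\dots,B_n\in\mathcal A_\rho$, put $W_kf=Vf+B_k$. The $n$-th affine
iterate with seed $B_n$ is
\begin{equation}\label{eq:Fn}
  F_n=W_0W_1\cdots W_{n-1}B_n=\sum_{k=0}^nV^kB_k .
\end{equation}
Let $\mathcal S(n)$ be the least $N$ such that every such $F_n$ is within
$2^{-n}$, uniformly on $\R$, of a network of size at most $N$. The transition
matrices $T_0,T_1$ of the mask are recalled in Section~\ref{sec:vec}.

\begin{theorem}[Analytic forcing]\label{thm:main}
There are constants $C,c>0$, depending only on the mask, $L$ and $\rho$, such
that the following hold for all sufficiently large $n$.
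\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mathcal S(n)\le n^{3/2}\,2^{C\sqrt{\log n}\,\log\log n}$.
\item If $\{T_0,T_1\}$ has positive joint spectral radius, then
$\mathcal S(n)\ge c\,n^{3/2}$.
\end{enumerate}
\end{theorem}

Trigonometric forcing is cheaper than the worst case.

\begin{theorem}[Lacunary Fourier sums]\label{thm:lac}
Fix an integer $\lambda\ge2$. There is a constant $C$ such that, for all
sufficiently large $n$ and all $z_0,\dots,z_n\in\C$ with $|z_k|\le1$, the
function
\[
  \operatorname{Re}\sum_{k=0}^n z_k\exp(2\pi\ii\lambda^kx)
\]
is within $2^{-n}$, uniformly on $[0,1]$, of a network of size at most
$n^{5/4}\,2^{C\sqrt{\log n}\,\log\log n}$.
\end{theorem}

\begin{corollary}[Weierstrass-type functions]\label{cor:weier}
Fix $0<a<1$ and let $\varepsilon\to0$. The function \eqref{eq:weier} can be
approximated within $\varepsilon$ on $[0,1]$ with size
$(\log1/\varepsilon)^{5/4+o(1)}$. For every $1$-periodic real-analytic $g$, the
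function $\sum_{k\ge0}a^kg(2^kx)$ can be approximated within $\varepsilon$ on
$[0,1]$ with size $(\log1/\varepsilon)^{3/2+o(1)}$.
\end{corollary}

These are statements about size in exact real arithmetic. Unlike the networks of
\cite{GB,EPGB}, ours do not have fixed width, and we assert neither weight bounds
nor numerical stability. The lower bound uses forcing that changes from stage to
stage. We do not claim that the exponents in Theorem~\ref{thm:lac} or
Corollary~\ref{cor:weier} are optimal.

\subsection{Contribution and relation to earlier constructions}

We take the vectorized affine recursion from \cite{GB}. The upper bounds rest on
three further mechanisms.

\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \emph{Modular power modules.}
A register holds a long integer, of which only the residues modulo many primes
matter. A Boolean formula is evaluated for all these primes simultaneously, and
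no residue of the register is extracted. This multiplies many registers by a high
power of a block of input digits at nearly linear cost.

\item \emph{Fractional-power packing.}
An analytic profile is expanded in the functions $(1+x)^{a-b/R}$, where $a$ and
$b$ each take about $\sqrt n$ values and $R$ is a product of small primes. The
fractional powers are products of a few radicals of low order. The coefficients
with the same $a$ are stored in one weight, and one final extraction serves all
stages.

\item \emph{Blockwise exponential series.}
For trigonometric forcing, the factorials in the exponential series allow a whole
block of consecutive stages to be summed by one fast linear transform.
\end{enumerate}

Several ingredients are known. The residue tables in Section~\ref{sec:power} are
the data structure of Kedlaya and Umans \cite{KU}. The use of smooth numbers to
compute modular powers in parallel is due to Adleman and Kompella \cite{AK}.
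Storing many coefficients in one weight goes back to \cite{BMM,Y18}, and we
combine it with Kronecker substitution and with multiplication by evaluation and
interpolation \cite{vzGG}. Splitting an argument into digit blocks of growing
length is the bit-burst method \cite{Brent,CC}. Section~\ref{sec:lac} builds on
the baby-step giant-step methods of \cite{PS,CC}. The median of shifted copies is
from \cite{LSYZ}, and the lower bound counts sign patterns as in \cite{GJ}.

\subsection{Organization}

Section~\ref{sec:prelim} reduces the problem to straight-line programs on a grid.
Section~\ref{sec:mod} constructs the modular power modules.
Sections~\ref{sec:analytic} and~\ref{sec:lower} prove the two parts of
Theorem~\ref{thm:main}. Section~\ref{sec:lac} proves Theorem~\ref{thm:lac} and
Corollary~\ref{cor:weier}.

\section{Binary vectorization and switching programs}\label{sec:prelim}

\subsection{Network and program conventions}

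Throughout, $n$ is sufficiently large, $[q]=\{0,\dots,q-1\}$, and
$\sigma(u)=\max\{u,0\}$. We write
\[
  A\lo B\quad\text{if}\quad A\le 2^{C\sqrt{\log n}\,\log\log n}B,
\]
where $C$ depends only on the fixed data: the mask, $L$, $\rho$ and $\lambda$. We
also fix
\[
  h=2^{\lceil\sqrt{\log n}\,\rceil}\lo1 .
\]

A \emph{program} is a finite sequence of instructions on real registers, and its
\emph{length} is the number of instructions. The instructions are loading a
constant, addition, multiplication by a real constant, the comparison
$u\mapsto\one[u\ge0]$, and the selection $(\chi,u)\mapsto\chi u$, where the
register $\chi$ holds $0$ or $1$.

\begin{lemma}[Programs on finite sets]\label{lem:prog}
On any finite set of inputs, a program of length $S$ agrees with a network of
size $O(S)$.
\end{lemma}

\begin{proof}
Store a register $u$ as the pair $\sigma(u),\sigma(-u)$. Only finitely many
values occur, so there are $\eta,\Theta>0$ such that all of them lie in
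$[-\Theta,\Theta]\setminus(-\eta,0)$. For these values,
\begin{equation}\label{eq:ramp}
  \one[u\ge0]=\sigma(u/\eta+1)-\sigma(u/\eta)
\end{equation}
and $\chi u=\sigma(u-\Theta(1-\chi))-\sigma(-u-\Theta(1-\chi))$.
\end{proof}

The selection formula is a form of the cone switch of \cite{GB}. We use the
following standard programs.

\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If a register holds an integer $X$ with $|X|<2^j$, then its sign, its
binary digits, its residue modulo a fixed integer, and the product $Xu$ with any
real register $u$ are computed with length $O(j)$, by long division and long
multiplication. The first $j$ binary digits of a real number in $[-1,1]$ are
computed in the same way.

\item A polynomial of degree less than $K$ can be multiplied by a fixed
polynomial of degree less than $K$, or evaluated at $K$ fixed points, with length
$O(K\log^22K)$ \cite[Chapters 8 and 10]{vzGG}. Complex numbers are pairs of
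registers.

\item A tensor product of $m$ fixed matrices, each with at most $q$ rows and
columns, is applied with length $O(mq^{m+1})$, one factor at a time.
\end{enumerate}

\subsection{Support window and vectorization}\label{sec:vec}

Write $x\in[0,1)$ in base $\lambda$ as $x=\sum_{l\ge1}\delta_l\lambda^{-l}$, and
let $x_k=\lambda^kx-\lfloor\lambda^kx\rfloor$ be its $k$-th residual. The base is
$\lambda=2$ whenever $V$ is involved.

Put $D=dL$ and $(\vect f)(x)=(f(x),\dots,f(x+L-1))\in\R^D$. The transition
matrices are the block matrices $T_\delta=(A_{\delta+2i-j})_{i,j\in[L]}$,
$\delta=0,1$. For continuous $f$ supported in $[0,L]$, the cascade identity
\cite[Lemma 2.1]{GB} states that $\vect(Vf)(x)=T_{\delta_1}(\vect f)(x_1)$. Hence
\begin{equation}\label{eq:cascade}
  (\vect F_n)(x)=\sum_{k=0}^n\Pi_k\,g_k(x_k),
  \qquad \Pi_k=T_{\delta_1}\cdots T_{\delta_k},\quad g_k=\vect B_k .
\end{equation}
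By Cauchy's estimate, each $B_k$ is $\rho^{-1}$-Lipschitz. Therefore both the
supremum and the Lipschitz constant of $F_n$ are at most $2^{O(n)}$. The same
holds for the sums in Theorem~\ref{thm:lac}.

\subsection{Reduction to a grid}

\begin{lemma}[Grid reduction]\label{lem:grid}
Let $F:\R\to\R^d$ have Lipschitz constant at most $2^{-n-1}\lambda^{n'}$, where
$n\le n'=O(n)$ is an integer. Suppose that a program of length $S$ computes $F$
within $2^{-n-1}$ on $\lambda^{-n'}\Z\cap[0,L+1)$. Then a network of size
$O(S+n)$ approximates $F$ within $2^{-n}$ on $[0,L]$.
\end{lemma}

\begin{proof}
Let $\eta=\lambda^{-n'}/3$. Given $t\in[0,L]$, round each of $t,t+\eta,t+2\eta$
down to the grid, digit by digit. Each rounding takes $O(n)$ comparisons of its
argument with grid points, and the result is within $\lambda^{-n'}$ of $t$.
Implement these comparisons by \eqref{eq:ramp}. A rounding is then exact unless
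its argument lies in $(y-\eta,y)$ for some $y\in\lambda^{-n'}\Z$. This happens
for at most one of the three arguments. Apply the network of
Lemma~\ref{lem:prog} to the three results and take the coordinatewise median.
\end{proof}

Since $F_n$ vanishes outside $(0,L)$, clamping the input to $[0,L]$ extends its
approximation to $\R$. The integer part of a grid point selects a block of
\eqref{eq:cascade}, or the value zero. From now on the input is therefore a point
$x\in\lambda^{-n'}\Z\cap[0,1)$. Its digits and residuals are computed with length
$O(n)$, and $\delta_l=0$ for $l>n'$.

\subsection{Shared digit blocks}\label{sec:blocks}

Let $J_0<J_1<\dots<J_r$ be positive integers, each dividing the next, with
$J_r\ge n'$. For $0\le k\le n$, set
\[
  c_{-1}(k)=k,\qquad c_i(k)=J_i\bigl(\lfloor k/J_i\rfloor+2\bigr)
  \quad(0\le i\le r).
\]
Then $J_i<c_i(k)-k\le2J_i$, so $c_i(k)$ increases with $i$. Let $X_{k,i}$ be the
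integer with base-$\lambda$ digits $\delta_l$, $c_{i-1}(k)<l\le c_i(k)$, and let
$t_{k,i}=\lambda^{k-c_i(k)}X_{k,i}$. We have
\begin{equation}\label{eq:pieces}
  x_k=\sum_{i=0}^rt_{k,i},\qquad
  t_{k,i}\in\lambda^{-2J_i}\Z,\qquad
  0\le t_{k,i}+\dots+t_{k,r}\le2^{-J_{i-1}}\quad(i\ge1).
\end{equation}
The integer $X_{k,i}$ has $O(J_i)$ bits. For $i\ge1$ it depends on $k$ only
through $\lfloor k/J_{i-1}\rfloor$. We call the set of stages with a given value
of $\lfloor k/J_{i-1}\rfloor$ an \emph{$i$-group}. There are at most
$n/J_{i-1}+1$ of these groups.

\section{Modular power modules}\label{sec:mod}

\subsection{Unreduced modular arithmetic}

Let $M$ be a product of distinct primes in $(n,n^2]$, with $\log M\ge n$. The
letter $p$ always denotes a prime factor of $M$. By Chebyshev's estimates, for
every $\Lambda\in[n,n^{4/3}]$ there is such an $M$ with
$\Lambda<\log M\le\Lambda+2\log n$. A rational number whose denominator has no
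prime factor above $n$ has a well-defined residue modulo $M$.

Let $A$ be a matrix over $\Z/M\Z$, with $n^{O(1)}$ rows and columns, which may
depend on the input $x$. A \emph{module} for $A$ is a program that, given $x$ and
a real data vector $w$, returns $\widetilde Aw$. Here $\widetilde A$ is an
integer matrix, independent of $w$, such that
\[
  \widetilde A\equiv A\pmod M,\qquad \log(2+\|\widetilde A\|)\lo\log M .
\]
A module may read registers that have already been computed from $x$. It never
reduces its data modulo $M$. The following rules are immediate.

\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item With uniform implied constants, direct sums of modules are modules, and so
are sums and products of $\lo1$ modules.
\item A fixed matrix with $S$ nonzero entries has a module of length $O(S)$: lift
the entries to $[M]$.
\item Suppose that a program computes $Aw$ exactly, for a rational matrix $A$.
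Suppose that $\Delta A$ is integral for a fixed positive integer $\Delta$ prime
to $M$, and that $\log(2+\Delta\|A\|)\lo\log M$. Multiplying the output by
$\Delta\Delta^*$, where $\Delta^*\in[M]$ is the inverse of $\Delta$, gives a
module for $A$.
\end{enumerate}

We leave modular arithmetic as follows.

\begin{lemma}[Decoding]\label{lem:decode}
Let $\Delta<M$ be a fixed positive integer prime to $M$, and let
$y\in\Delta^{-1}\Z$ satisfy $|\Delta y|<M/2$. From an integer
$Y\equiv y\pmod M$ with $|Y|<2^j$, a program of length $O(j+\log M)$ recovers
$y$.
\end{lemma}

\begin{proof}
Reduce $\Delta Y$ to the interval $(-M/2,M/2)$ by (P1), and divide by $\Delta$.
\end{proof}

\subsection{A table selector}

The basic module lets every prime read its own position of a common table of
bits. Its cost is the sum of the table size and the number of data registers,
rather than their product.

\begin{lemma}[Table selector]\label{lem:selector}
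Let $2\le q\lo1$ and $1\le m=O(\sqrt{\log n})$. Fix a position $a_p\in[q]^m$ for
every $p\mid M$. Given registers $\chi(a)\in\{0,1\}$, $a\in[q]^m$, define
$Z\in\Z/M\Z$ by $Z\equiv\chi(a_p)\pmod p$ for all $p$. Then the scalar
$B\times B$ matrix $ZI$ has a module of length $\lo B+q^m$.
\end{lemma}

\begin{proof}
By padding the data and splitting it into batches, we may assume that $B=q^m$.
Index the data by $u\in[q]^m$.

Let $\Sigma$ be the polynomial of degree less than $q$ in each of $m$ variables
such that $\Sigma(a)=((q-1)!)^m\chi(a)$ on $[q]^m$. Lagrange's formula shows that
$\Sigma$ has integer coefficients and that
\begin{equation}\label{eq:Sigma}
  |\Sigma(z)|\le(2\|z\|+2q)^{qm}.
\end{equation}
Choose $\zeta\in[M]^m$ with $\zeta\equiv a_p\pmod p$ for all $p$. The points
$\zeta_u=\zeta+Mu$ form a fixed product grid, and
\[
  \Sigma(\zeta_u)\equiv((q-1)!)^mZ\pmod M,\qquad
  \log(2+|\Sigma(\zeta_u)|)\lo\log M .
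\]

Let $\Phi$ be the real polynomial of degree less than $q$ in each variable with
$\Phi(\zeta_u)=w_u$. By (P3), compute the values of $\Phi$ and of $\Sigma$ on
$[2q]^m$. By \eqref{eq:Sigma}, these values of $\Sigma$ are integers with $\lo1$
bits. So (P1) gives the values of $\Sigma\Phi$ on $[2q]^m$. The polynomial
$\Sigma\Phi$ has degree less than $2q$ in each variable, and another use of (P3)
gives its values $\Sigma(\zeta_u)w_u$ at the points $\zeta_u$. The total length
is $\lo(2q)^m\lo q^m$. Finally, multiply by the inverse of $((q-1)!)^m$ modulo
$M$, which exists because $q<n$.
\end{proof}

\subsection{Multiplication by high powers}\label{sec:power}

We use one result on Boolean circuits \cite{BCH}. Iterated addition, iterated
multiplication, comparison, and division with remainder of binary integers have
bounded fan-in circuits of depth logarithmic in the input length. Consequently,
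each of their output bits is given by a formula of polynomial size in $\neg$ and
$\wedge$.

\begin{proposition}[Power module]\label{prop:power}
Suppose that a register holds an integer $X\in[2^j]$, where $1\le j\le n^2$. For
any fixed integer $e\ge1$ and any fixed integers $a_1,\dots,a_B\in[0,n]$, the
matrix
\[
  \diag(X^{ea_1},\dots,X^{ea_B})
\]
has a module of length $\lo B+j$. The implied constants do not depend on $e$.
\end{proposition}

\begin{proof}
It suffices to treat the scalar matrix $X^eI$. The general case follows by
multiplying, for each $l\le\log n$, by $X^{e2^l}$ on those coordinates $i$ for
which the $l$-th bit of $a_i$ is $1$.

\emph{Step 1: residue tables.}
Let $m\ge1$ be least with $h^m\ge j$. Then $m=O(\sqrt{\log n})$ and $h^m\le hj$.
Writing the positions of the bits of $X$ in base $h$ gives a polynomial $\Psi$,
of degree less than $h$ in each of $m$ variables, whose coefficients are these
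bits and for which
\[
  X=\Psi(2,2^h,\dots,2^{h^{m-1}}).
\]
Let $z_p\in[p]^m$ be the residue of $(2,2^h,\dots,2^{h^{m-1}})$ modulo $p$, and
put $I_p=\Psi(z_p)\in\Z$. Then
\[
  I_p\equiv X\pmod p,\qquad 0\le I_p\le(hn^{2h})^m .
\]
By Chebyshev's estimates, there is an integer $q$ with $h\le q=O(hm\log n)$ such
that the product of the primes $\ell\le q$ exceeds $(hn^{2h})^m$. We have
$q\lo1$ and $q^m\le h^m(Cm\log n)^m\lo j$.

By (P3) and (P1), the bits of $\Psi(a)\bmod\ell$, for all $a\in[q]^m$ and all
primes $\ell\le q$, are computed with length $\lo j$. The residue
$I_p\bmod\ell$ is the entry of the $\ell$-th table at the position
$z_p\bmod\ell$, and this position does not depend on $X$.

\emph{Step 2: smooth multiples.}
Call a positive integer \emph{smooth} if it has no prime factor above $h$. Put
$u=\lfloor\log p/\log h\rfloor\le2\sqrt{\log n}$. A product of $u$ distinct
primes not exceeding $h$ is smooth and less than $p$. With $\pi(h)$ denoting the
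number of such primes, the number of these products is
\[
  \binom{\pi(h)}u\ge\Bigl(\frac{h}{Cu\log h}\Bigr)^u
  \ge\frac{p}{h\,(2C\log n)^u}.
\]
So the smooth numbers make up a fraction at least $1/S_0$ of $\{1,\dots,p-1\}$,
for some $S_0\lo1$ independent of $p$. Choose $S=\lceil2S_0\log n\rceil$ nonzero
residues $\gamma_{p,1},\dots,\gamma_{p,S}$ independently and uniformly. For a
given nonzero residue $y$, the probability that no $\gamma_{p,i}y\bmod p$ is
smooth is at most $(1-1/S_0)^S<1/p$. We can therefore fix these residues so that
every nonzero $y$ has a smooth multiple $\gamma_{p,i}y\bmod p$.

\emph{Step 3: a formula for each prime.}
Consider the following Boolean computation. Its inputs are the bits of the
numbers $I_p\bmod\ell$, for primes $\ell\le q$, together with the bits of the
constants
\begin{equation}\label{eq:advice}
  p,\qquad \gamma_{p,i},\qquad \gamma_{p,i}^{-e}\bmod p\quad(i\le S),\qquad
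  \ell^e\bmod p\quad(\ell\le h\text{ prime}).
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item Recover $I_p$ by the Chinese remainder formula, and compute
$y_i=\gamma_{p,i}I_p\bmod p$ for all $i$.
\item Compute $\chi_{i,\ell,l}=\one[\ell^l\text{ divides }y_i]$ for primes
$\ell\le h$ and $1\le l\le2\log n$.
\item Find the first $i$ such that $y_i=\prod_{\ell,l}\ell^{\chi_{i,\ell,l}}$,
that is, such that $y_i$ is smooth.
\item Output the residue modulo $p$ of
$(\gamma_{p,i}^{-e}\bmod p)\prod_{\ell,l}(\ell^e\bmod p)^{\chi_{i,\ell,l}}$.
If there is no such $i$, output $0$.
\end{enumerate}
By Step 2, there is no such $i$ exactly when $p\mid X$. In both cases the output
is $X^e\bmod p$. The computation consists of a bounded number of layers of the
arithmetic operations listed above and of conjunctions and disjunctions, and each
layer has $\lo1$ bits. Hence each output bit is given by a formula of size
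$\lo1$. These formulas are the same for all $p$ and $e$, which enter only through
the inputs.

\emph{Step 4: all primes at once.}
For a subformula $\psi$, let $Z_\psi\in\Z/M\Z$ be the class whose residue modulo
each $p$ is the value of $\psi$ on the inputs for $p$. If $\psi$ is a bit of some
$I_p\bmod\ell$, then Lemma~\ref{lem:selector} gives a module for $Z_\psi I$ of
length $\lo B+j$. If $\psi$ is a bit of one of the constants \eqref{eq:advice},
then $Z_\psi$ is fixed and (M2) applies. Moreover,
\[
  Z_{\neg\psi}=1-Z_\psi,\qquad Z_{\psi\wedge\psi'}=Z_\psi Z_{\psi'} .
\]
Thus a formula of size $\lo1$ gives a module of length $\lo B+j$, in which the
module of each leaf is used once. If $\psi_l$ is the formula for the $l$-th
output bit, then $X^e\equiv\sum_l2^lZ_{\psi_l}\pmod M$, and this sum has
$O(\log n)$ terms.
\end{proof}

For $K\le n$, define the moment vector and the Pascal matrix by
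\[
  \mathbf m(t)=(t^a)_{a\in[K]},\qquad
  \Pas(t)=\Bigl(\tbinom ab\,t^{a-b}\Bigr)_{a,b\in[K]},
\]
where the entries with $a<b$ are zero. They satisfy
$\Pas(t)\mathbf m(u)=\mathbf m(t+u)$ and $\Pas(t)\Pas(u)=\Pas(t+u)$.

\begin{corollary}[Shift module]\label{cor:shift}
Let $X$ be as in Proposition~\ref{prop:power}, and let $\mu_1,\dots,\mu_B$ be
fixed residues modulo $M$. The direct sum of the matrices $\Pas(\mu_iX)$ has a
module of length $\lo BK+j$.
\end{corollary}

\begin{proof}
Let $\varphi=\prod_{p\mid M}(p-1)$. For $a>b$ and every residue $t$, we have
$t^{a+(\varphi-1)b}\equiv t^{a-b}$ modulo each $p$, whether or not $p$ divides
$t$. Hence
\[
  \Pas(t)\equiv I+\diag(t^a)_a\,\bigl(\Pas(1)-I\bigr)\,
  \diag(t^{(\varphi-1)b})_b\pmod M .
\]
The diagonal factors, for all $t=\mu_iX$ together, are covered by
Proposition~\ref{prop:power} and (M2). The integer matrix $\Pas(1)$ has norm at
most $2^K$. Since $\binom ab=a!\cdot\frac1{(a-b)!}\cdot\frac1{b!}$, it is applied
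by one convolution and two diagonal scalings \cite{ASU}. So (P2) and (M3) cover
the middle factor.
\end{proof}

\section{Realization of the cascade with analytic forcing}\label{sec:analytic}

In this section $\lambda=2$. We first replace \eqref{eq:cascade} by a dyadic
rational vector with $\lo n$ bits, and then compute that vector modulo $M$. We
call a family of numbers \emph{short} if, for all inputs $x$, it lies in
$2^{-\Lambda}\Z$ for one integer $\Lambda\lo n$. Sums of short numbers are short,
and so are products of $\lo1$ short numbers. The short numbers defined below do
not depend on $M$. The statements about modules hold for every $M$ as in
Section~\ref{sec:mod}.

Choose a fixed integer $c_0\ge0$ with $\|T_\delta\|<2^{c_0}$. Within this section
we replace $T_\delta$ by $2^{-c_0}T_\delta$ and $g_k$ by $2^{c_0k}g_k$. This
leaves \eqref{eq:cascade} unchanged, and now $\|T_\delta\|<1$ and
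$\|g_k\|\le2^{c_0n}$ on $\Omega_\rho$. Set
\[
  J=\lceil\sqrt n\,\rceil,\qquad H=\lceil n\log^2n\rceil,\qquad
  K=\lceil4H/J\rceil,\qquad s_k=1+x_k .
\]
Here $H$ is the working precision, and $K\lo\sqrt n$. Let
$\ell_1<\ell_2<\cdots$ be the primes, and put $R_i=\ell_1\cdots\ell_i$, with
$R_0=1$. Let $\nu$ be least with $R_\nu\ge J$, and put $R=R_\nu$. Then
$\nu\le\ell_\nu=O(\log n)$ and $J\le R\le\ell_\nu J$. Finally, let
$\mathcal B=[\ell_1]\times\dots\times[\ell_\nu]$.

\subsection{Expansion in fractional powers}

\begin{lemma}[Fractional-power expansion]\label{lem:frac}
Let $g$ be a coordinate of some $g_k$. There are real coefficients with
$|c_{a,b}|\le2^{O(n\log n)}$ such that, for $s\in[1,2]$,
\[
  \Bigl|g(s-1)-\sum_{a\in[K]}\sum_{b\in\mathcal B}
  c_{a,b}\,s^a\prod_{i=1}^\nu s^{-b_i/\ell_i}\Bigr|\le2^{-3n}.
\]
\end{lemma}

\begin{proof}
Substitute $s=(1+v/R)^R$. The variable $v$ ranges over the interval
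$[0,R(2^{1/R}-1)]$, whose length lies between $\ln2$ and $1$. For complex
$|v|\le2$ we have $|ds/dv|\le\exp(2)$. So $g(s-1)$, as a function of $v$, is
holomorphic and bounded by $2^{c_0n}$ on a neighborhood of this interval whose
radius does not depend on $n$.

By Bernstein's theorem, its Chebyshev series converges at a fixed geometric rate.
A partial sum of degree $O(n)$ has error at most $2^{-3n}$, and its monomial
coefficients are at most $2^{O(n)}$. Inserting $v=R(s^{1/R}-1)$ gives a linear
combination of the powers $s^{e/R}$, $0\le e=O(n)$, with coefficients at most
$2^{O(n\log n)}$.

By the Chinese remainder theorem, each $e/R$ has a unique representation
$a-\sum_ib_i/\ell_i$ with $a\in\Z$ and $b\in\mathcal B$. Here
$0\le a\le e/R+\nu=O(\sqrt n)$, so $a<K$.
\end{proof}

\subsection{The truncated moment cascade}

The exact powers $s_k^a$, $a<K$, can have about $n^{3/2}$ bits. We shorten them
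by discarding high moments of the less significant digit blocks.

\begin{lemma}[Integer powers]\label{lem:moments}
There are short numbers $v_{k,a}$, for $0\le k\le n$ and $a\in[K]$, such that
\[
  0\le v_{k,a}\le s_k^a\le v_{k,a}+2^{-2H}.
\]
The map $(w_k)_k\mapsto(v_{k,a}w_k)_{k,a}$ has a module of length $\lo n^{3/2}$.
\end{lemma}

\begin{proof}
Use Section~\ref{sec:blocks} with $J_i=Jh^i$ and with $r$ least such that
$J_r\ge n'$. Then $r\lo1$ and $J_r\lo n$. For $i\ge1$, let $E_i$ be the
projection of $\R^K$ onto the coordinates $a<K_i:=\lceil3H/J_{i-1}\rceil$. Define
\begin{equation}\label{eq:v}
  v_k=\Pas(1+t_{k,0})\,E_1\Pas(t_{k,1})\,E_2\Pas(t_{k,2})\cdots
  E_r\Pas(t_{k,r})\,\mathbf m(0).
\end{equation}
Without the projections, this product is $\mathbf m(s_k)$. Put
$u_i=t_{k,i}+\dots+t_{k,r}$. All matrices are nonnegative, so inserting the
projections one at a time gives, entrywise,
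\[
  0\le\mathbf m(s_k)-v_k\le\sum_{i=1}^r\Pas(s_k-u_i)(I-E_i)\,\mathbf m(u_i).
\]
We have $\|\Pas(s_k-u_i)\|\le3^K$, and \eqref{eq:pieces} gives
$\|(I-E_i)\mathbf m(u_i)\|\le2^{-3H}$. The error is thus at most
$r3^K2^{-3H}\le2^{-2H}$.

The matrix $E_i\Pas(t_{k,i})$ contains only powers of $t_{k,i}$ with exponent
less than $K_i$. By \eqref{eq:pieces}, the entries of $v_k$ lie in
$2^{-\Lambda}\Z$ with
\[
  \Lambda=2JK+\sum_{i=1}^r2J_iK_i\le2JK+2r(3hH+J_r)\lo n .
\]

It remains to apply the factors of \eqref{eq:v}, for all $k$ together. For
$i\ge1$, use Corollary~\ref{cor:shift} once for each $i$-group. The total length
is $\lo nK+(n/J_{i-1}+1)J_i\lo n^{3/2}$. For $i=0$, use it once for each $k$,
with the integer $2^{c_0(k)-k}+X_{k,0}$ of $O(J)$ bits. The total length is
$\lo n(K+J)$. Rule (M1) combines the $r+1$ factors.
\end{proof}

\subsection{Radicals of low order}

\begin{lemma}[Radicals]\label{lem:rad}
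For $1\le i\le\nu$ and $b\in[\ell_i]$, there are short numbers $U_{k,i,b}$ such
that
\[
  |U_{k,i,b}-s_k^{-b/\ell_i}|\le2^{-H}.
\]
For each $i$ and $b$, the matrix $\diag(U_{k,i,b})_{0\le k\le n}$ has a module of
length $\lo n^{3/2}$.
\end{lemma}

\begin{proof}
Write $\ell=\ell_i$. Let $y_k$ be the largest multiple of $2^{-J}$ in $[0,1)$
such that $s_ky_k^\ell\le1$. It is found by bisection with length $O(\ell^2J)$.
Indeed, we maintain the vector $(s_ky^l)_{0\le l\le\ell}$, starting from $y=0$.
Adding a fixed power of two to $y$ changes this vector by a fixed linear map, and
we select the new vector if its last entry is at most $1$.

Put $\omega_k=s_ky_k^\ell$. Since $s_k(y_k+2^{-J})^\ell\ge1$, we have
\[
  0\le1-\omega_k\le2\ell\,2^{-J}\le2^{-J/2},\qquad
  s_k^{-b/\ell}=y_k^b\,\omega_k^{-b/\ell}.
\]
The binomial series of $\omega^{-b/\ell}$ in powers of $1-\omega$ has
coefficients in $[0,1]$. Its first $K$ terms therefore have error at most
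$2\cdot2^{-JK/2}\le2^{1-2H}$ at $\omega_k$. They form a polynomial
$\sum_{a<K}q_a\omega^a$ with $|q_a|\le2^K$. Round $q_a$ to a multiple $\hat q_a$
of $2^{-2H}$, and put
\[
  U_{k,i,b}=\sum_{a\in[K]}\hat q_a\,y_k^{\,b+\ell a}\,v_{k,a}.
\]
Its error is $O(K2^K2^{-2H})\le2^{-H}$. It is short because $J\ell K\lo n$.

To multiply by these numbers, first apply Lemma~\ref{lem:moments}. Then, for each
$k$, apply Proposition~\ref{prop:power} with the $J$-bit integer $2^Jy_k$ and the
exponents $b+\ell a\le n$. This costs $\lo K+J$ for each $k$. Finish with the
fixed row $(\hat q_a2^{-J(b+\ell a)})_a$.
\end{proof}

\subsection{Products of transition matrices}

The mask has arbitrary real entries, so the products $\Pi_k$ must also be
shortened. Rounding each of them separately would cost about $n^2$.

\begin{lemma}[Transition products]\label{lem:mask}
There are matrices $\widehat\Pi_k$ with short entries such that
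$\|\widehat\Pi_k-\Pi_k\|\le2^{-H}$. The map
$(w_k)_k\mapsto\sum_k\widehat\Pi_kw_k$, with $w_k\in\R^D$, has a module of length
$\lo n^{3/2}$.
\end{lemma}

\begin{proof}
Expanding the entries in base $2^J$ gives power series
$T_\delta(z)=\sum_{e\ge0}T_{\delta,e}z^e$ with $T_\delta(2^{-J})=T_\delta$. The
entries of $T_{\delta,e}$ lie in $2^{-J}\Z\cap(-1,1)$. For
$k_0=J\lfloor k/J\rfloor$, define
\[
  N_k(z)=T_{\delta_{k_0+1}}(z)\cdots T_{\delta_k}(z)\bmod z^K,\qquad
  \widehat\Pi_k=\Pi'_{k_0}\,N_k(2^{-J}),
\]
where $\Pi'_{k_0}$ is $\Pi_{k_0}$ with its entries truncated to $2H$ binary
places. The entries of $\widehat\Pi_k$ lie in $2^{-2H-J^2-JK}\Z$, so they are
short.

Before reduction modulo $z^K$, the coefficient of $z^e$ in the product is a sum
of at most $2^{e+J}$ matrices of norm at most $D^J$. The reduction therefore
changes the value at $2^{-J}$ by at most $2(2D)^J2^{-(J-1)K}\le2^{-2H}$. All
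exact transition products have norm at most $1$, and the error bound follows.

The exact matrices $\Pi_k$ are computed by selections with total length $O(n)$.
For each $k_0$, compute $\sum_{k_0\le k<k_0+J}N_k(z)w_k$ by Horner's rule modulo
$z^K$, with $w_k=0$ for $k>n$. Each step multiplies by both fixed series $T_0(z)$
and $T_1(z)$ and selects one result, which costs $\lo K$ by (P2). Evaluate at
$2^{-J}$, and multiply by $\Pi'_{k_0}$ using (P1), at cost $O(H)$. This computes
the required map exactly, with total length $\lo nK+(n/J+1)H\lo n^{3/2}$. Now
apply (M3).
\end{proof}

\subsection{Network architecture}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Apply Lemma~\ref{lem:frac} to each coordinate of each $g_k$, and round the
coefficients to multiples of $2^{-H}$. This gives vectors
$\hat c_{k,a,b}\in\R^D$. Put
\[
  \hat g_k=\sum_{a\in[K]}\sum_{b\in\mathcal B}
  \hat c_{k,a,b}\,v_{k,a}\prod_{i=1}^\nu U_{k,i,b_i},\qquad
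  \widehat G=\sum_{k=0}^n\widehat\Pi_k\hat g_k .
\]
By Lemmas~\ref{lem:frac}--\ref{lem:rad},
\[
  \|\hat g_k-g_k(x_k)\|\le2^{-3n}+2^{O(n\log n)-H}\le2^{1-3n}.
\]
Together with Lemma~\ref{lem:mask} and \eqref{eq:cascade}, this gives
$\|\widehat G-(\vect F_n)(x)\|\le2^{-n-1}$.

The entries of $\widehat G$ are short and at most $2^{O(n)}$ in modulus. Let
$\Delta$ be a power of two with $\log\Delta\lo n$ such that $\Delta\widehat G$ is
integral for all $x$. Choose $M$ with $n\le\log M\lo n$ and
$M>2\Delta(1+\|\widehat G\|)$ for all $x$. By Lemma~\ref{lem:decode}, it suffices
to compute an integer vector with $\lo n$ bits that is congruent to $\widehat G$
modulo $M$.

The map $b\mapsto\langle b\rangle=\sum_ib_iR_{i-1}$ is a bijection from
$\mathcal B$ to $[R]$. With an indeterminate $\xi$, let
\[
  \theta_{k,a}(\xi)=\sum_{b\in\mathcal B}
  \tilde c_{k,a,b}\,\xi^{R-1-\langle b\rangle},
\]
where $\tilde c_{k,a,b}\in[M]^D$ is the residue of $\hat c_{k,a,b}$. Modulo $M$,
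the vector $\hat g_k$ is the coefficient of $\xi^{R-1}$ in
\begin{equation}\label{eq:packed}
  \prod_{i=1}^\nu\Bigl(\sum_{b\in[\ell_i]}U_{k,i,b}\,\xi^{bR_{i-1}}\Bigr)
  \sum_{a\in[K]}v_{k,a}\,\theta_{k,a}(\xi).
\end{equation}
Consider the following program, in which $\xi$ will be a numerical constant.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.8em]
\item Apply the module of Lemma~\ref{lem:moments} to the vector $(1,\dots,1)$.
\item For each $k$, combine its $K$ outputs with the constant weights
$\theta_{k,a}(\xi)$. This gives one vector in $\R^D$ for each $k$.
\item For $i=1,\dots,\nu$ in turn, apply the $\ell_i$ modules of
Lemma~\ref{lem:rad} to each of the $D$ coordinates, and add the results with the
constant weights $\xi^{bR_{i-1}}$.
\item Apply the module of Lemma~\ref{lem:mask}.
\end{enumerate}

Step (2) has length $O(nK)$, and the other steps use $\lo1$ modules. The total
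length is therefore $\lo n^{3/2}$.

The integer matrices applied by the modules do not depend on their data, and
hence not on $\xi$. So the output is the value at $\xi$ of a polynomial
$\sum_{l\le2R-2}Y_l\xi^l$ with $Y_l\in\Z^D$. By \eqref{eq:packed},
\[
  Y_{R-1}\equiv\widehat G\pmod M .
\]
Each module multiplies a bound on the coefficients by the norm of its matrix.
Step (2) contributes a factor at most $KM$, and the additions in step (3)
contribute at most $R$. Hence $\|Y_l\|<2^\Theta$ for all $l$ and $x$, for some
integer $\Theta\lo n$.

Now fix $\xi=2^{\Theta+1}$, and add the constant $2^\Theta\sum_{l\le2R-2}\xi^l$
to each output. The base-$\xi$ digits of the result are the entries of $Y_l$,
increased by $2^\Theta$. By (P1), we extract $Y_{R-1}$ with length
$O(R\Theta)\lo n^{3/2}$. Lemma~\ref{lem:decode} recovers $\widehat G$, and
Lemma~\ref{lem:grid} gives the network.
\end{proof}

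\section{Optimality of the exponent}\label{sec:lower}

We return to the unscaled matrices $T_0,T_1$, and assume that their joint
spectral radius
\[
  \inf_{k\ge1}\ \max_{\delta_1,\dots,\delta_k}
  \|T_{\delta_1}\cdots T_{\delta_k}\|^{1/k}
\]
is positive.

\subsection{A separated family of iterates}

\begin{lemma}[Separated iterates]\label{lem:pack}
There is a constant $c>0$ such that, for large $n$, at least $2^{cn^3}$ functions
of the form \eqref{eq:Fn} have mutual uniform distances at least $2^{-n/2}$.
\end{lemma}

\begin{proof}
Let $\varrho\in(0,1]$ be at most the joint spectral radius, and put
$T_*=\max\{1,\|T_0\|,\|T_1\|\}$. For each $k$, choose a binary word of length $k$
whose transition product has an entry of modulus at least $\varrho^k/D$. Let
$\mathbf e_k\in\R^D$ be the coordinate vector of the column containing that
entry.

Let $\kappa=\lfloor\gamma n\rfloor$ and $\eta=(2+2\rho)^{-2\kappa}$. The constant
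$\gamma\in(0,1)$ and an integer constant $\Gamma\ge1$ will be chosen below. For
the multiples $k$ of $\Gamma$ in $[0,\kappa]$, take
\[
  g_k(y)=\eta\,y^\kappa(1-y)\sum_{i\in[\kappa]}n_{k,i}\,y^i\;\mathbf e_k,
  \qquad n_{k,i}\in[2^\kappa],
\]
and take $g_k=0$ for all other $k$. Each $g_k$ vanishes at $0$ and $1$ and is
bounded by $1$ on $\Omega_\rho$. So $g_k=\vect B_k$ for some
$B_k\in\mathcal A_\rho$. There are at least $2^{\kappa^3/\Gamma}$ choices.

Take two different choices. Write the differences of their profiles as
$\psi_k\mathbf e_k$, and let $k$ be the largest index with $\psi_k\ne0$. Each
$\psi_{k'}$ contains only monomials of degrees between $\kappa$ and $2\kappa$.
Its coefficients lie in $\eta\Z$, and their absolute values sum to at most
$\eta4^\kappa$. Choose $i\ge\kappa$ such that $y^i$ has a nonzero coefficient in
$\psi_k$.

Restrict the difference of the two sums \eqref{eq:cascade} to the dyadic interval
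of the chosen word of length $k$. There it is a polynomial of degree at most
$2\kappa$ in $y=x_k$. Stage $k$ contributes a vector of norm at least
$\eta\varrho^\kappa/D$ to the coefficient of $y^i$. For $k'\le k-\Gamma$ we have
$x_{k'}=\alpha+2^{k'-k}y$ with a constant $\alpha\in[0,1)$. The earlier stages
therefore contribute at most
\[
  \kappa\,T_*^\kappa\cdot\eta4^\kappa\cdot2^{2\kappa}\cdot2^{-\Gamma\kappa}
\]
in total. Fix $\Gamma$ so large that this is at most $\eta\varrho^\kappa/(2D)$
for all $\kappa\ge1$.

The coefficients of a polynomial of degree at most $2\kappa$ are bounded by
$2^{O(\kappa)}$ times its supremum on $[0,1]$. So the two iterates differ by at
least $2^{-C\kappa}$, where $C$ does not depend on $\gamma$. Take
$\gamma\le1/(2C)$.
\end{proof}

\subsection{Counting networks}

We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}. If
$m\ge v$, then $m$ real polynomials of degree at most $e\ge1$ in $v$ variables
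take at most $(C_1em/v)^v$ sign vectors in $\{-1,0,1\}^m$, where $C_1$ is an
absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Let $N=\mathcal S(n)$ and $\varepsilon=2^{-n}$. The functions in
Lemma~\ref{lem:pack} have suprema and Lipschitz constants at most $2^{O(n)}$. So
there is a set $\mathcal X$ of $2^{O(n)}$ points on which any two of them differ
by more than $3\varepsilon$. The values of their approximating networks lie
between the extreme points of a set $\mathcal Y$ of $2^{O(n)}$ consecutive
multiples of $\varepsilon$.

There are $2^{O(N^2)}$ network graphs of size at most $N$. Fix one of them. It
has $O(N)$ parameters. For each $t\in\mathcal X$ and each of the at most $2^N$
formal activation patterns, the preactivations and outputs are polynomials of
degree $O(N)$ in the parameters. Collect all these preactivations, together with
all differences between an output and a point of $\mathcal Y$. This gives
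$2^{O(N+n)}$ polynomials, which take $2^{O(N(N+n))}$ sign vectors.

A sign vector determines the actual activation pattern at each $t\in\mathcal X$,
neuron by neuron. It then determines the position of each output relative to
$\mathcal Y$. Two approximating networks with the same graph and the same sign
vector thus differ by at most $\varepsilon$ on $\mathcal X$, and cannot
approximate different members of the family. It follows that
$cn^3\le O(N(N+n))$, and hence $N=\Omega(n^{3/2})$.
\end{proof}

\section{Lacunary Fourier sums}\label{sec:lac}

For exponential forcing, the digit blocks of Section~\ref{sec:blocks} contribute
separate factors. We evaluate each factor from its Taylor series, with the
exponent split as $a+\kappa b$.

\subsection{A fast factorial transform}

\begin{lemma}[Factorial transform]\label{lem:fact}
Let $B,\kappa,\beta\le n$ be positive integers, and let $\mu_1,\dots,\mu_B$ be
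fixed real numbers. The linear map
\[
  (w_{k,a})_{1\le k\le B,\ a\in[\kappa]}\longmapsto
  \Bigl(\sum_{k,a}\frac{\mu_k^{a+\kappa b}}{(a+\kappa b)!}\,w_{k,a}
  \Bigr)_{b\in[\beta]}
\]
is computed exactly by a program of length $\lo B\kappa+\beta$.
\end{lemma}

\begin{proof}
Put $\tau_k=\mu_k^\kappa$ and
\[
  P_k(y)=\sum_{a\in[\kappa]}\mu_k^aw_{k,a}\prod_{l=a+1}^{\kappa}(\kappa y+l).
\]
The $b$-th output is $\sum_k\tau_k^bP_k(b)$ divided by $(\kappa b+\kappa)!$.

The coefficients of $P_k$ are computed with length $\lo\kappa$ by halving the
range of $a$ recursively. Indeed, a sum of the form
$\sum_{u\le a<v}w'_a\prod_{l=a+1}^v(\kappa y+l)$ is the corresponding sum for the
left half, times a fixed polynomial of degree at most $v-u$, plus the
corresponding sum for the right half. By (P2), we then obtain
$P_k(0),\dots,P_k(\kappa)$ with length $\lo\kappa$.

Since $\deg P_k\le\kappa$, we have
\[
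  \sum_{b\ge0}\tau_k^bP_k(b)z^b=\frac{Q_k(z)}{(1-\tau_kz)^{\kappa+1}},
  \qquad\deg Q_k\le\kappa .
\]
The numerator $Q_k$ is found by multiplying the first $\kappa+1$ terms of the
series by the denominator and truncating. Add these $B$ fractions along a
balanced binary tree, without cancelling common factors. All denominators are
fixed polynomials, so by (P2) each level costs $\lo B\kappa$. Finally, multiply
the resulting numerator by the fixed reciprocal of the denominator modulo
$z^\beta$.
\end{proof}

\subsection{Realization consequence}

\begin{proof}[Proof of Theorem~\ref{thm:lac}]
We use Lemma~\ref{lem:grid} with $L=1$, so by periodicity the input is a grid
point $x\in[0,1)$. Put $J=\lceil n^{1/4}\rceil$. Apply Section~\ref{sec:blocks}
with
\[
  J_0=J,\qquad J_1=J^2,\qquad J_i=hJ_{i-1}\quad(i\ge2),
\]
and with $r$ least such that $J_r\ge n'$. Then $r=O(\log n)$ and
\[
  \exp(2\pi\ii\lambda^kx)=\prod_{i=0}^r\exp(2\pi\ii\,t_{k,i}).
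\]

\emph{A rational approximation.}
The factor with $i=0$ is a product of at most $2J$ numbers
$\exp(2\pi\ii\,\delta_{k+l}\lambda^{-l})$. Round each of these numbers, and also
$z_k$, to $2^{-3n}\Z[\ii]$. Let $\mathcal N_k$ be the product of the rounded
numbers.

For the other factors, set
\[
  \kappa_1=J,\quad\beta_1=3J^2,\qquad
  \kappa_i=\beta_i=\bigl\lceil\sqrt{3n/J_{i-1}}\,\bigr\rceil\quad(i\ge2),\qquad
  K_i=\kappa_i\beta_i .
\]
For all $i\ge1$, these numbers satisfy
\begin{equation}\label{eq:Ki}
  J_{i-1}K_i\ge3n,\qquad J_iK_i\lo nJ,\qquad \kappa_i=O(J),\qquad K_i=O(J^3).
\end{equation}
Let $\alpha_e$ be $(2\pi\ii)^e$ rounded to $2^{-4n}\Z[\ii]$, and define
\[
  \mathcal E_i(t)=\sum_{a\in[\kappa_i]}\sum_{b\in[\beta_i]}
  \alpha_a\,\alpha_{\kappa_ib}\,\frac{t^{a+\kappa_ib}}{(a+\kappa_ib)!}.
\]
Since $K_i=o(n)$, each product $\alpha_a\alpha_{\kappa_ib}$ is within $2^{-3n}$
of $(2\pi\ii)^{a+\kappa_ib}$. By \eqref{eq:pieces} and \eqref{eq:Ki}, we also
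have $t_{k,i}^{K_i}\le2^{-3n}$. Hence
$|\mathcal E_i(t_{k,i})-\exp(2\pi\ii\,t_{k,i})|=O(2^{-3n})$. It follows that
\[
  \widehat F=\operatorname{Re}\sum_{k=0}^n\mathcal N_k
  \prod_{i=1}^r\mathcal E_i(t_{k,i})
\]
approximates the required sum within $O(n(J+r)2^{-3n})\le2^{-n-1}$.

For all $x$, the denominator of $\widehat F$ divides
\[
  \Delta=2^{3n(2J+1)}\prod_{i=1}^r2^{8n}\lambda^{2J_iK_i}K_i!\,.
\]
By \eqref{eq:Ki}, $nJ\le\log\Delta\lo nJ$, and $\Delta$ has no prime factor above
$n$. Choose $M>2(n+2)\Delta$ with $\log M\lo nJ$. We compute $\widehat F$ modulo
$M$ in three steps, starting from the vector $(1,\dots,1)$ indexed by $k$.

\emph{Leading digits.}
Multiplication by $\mathcal N_k$ takes $O(J)$ selections among multiplications by
constants. By (M3), $\diag(\mathcal N_k)$ has a module of length $O(nJ)$.

\emph{The blocks $i\ge2$.}
Fix an $i$-group. On it, $t_{k,i}=\mu_kX$ with a common integer $X$ of $O(J_i)$
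bits and fixed numbers $\mu_k=\lambda^{k-c_i(k)}$. We multiply each $w_k$ by
$\mathcal E_i(\mu_kX)$ as follows.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item Form $w_{k,a}=\alpha_aX^aw_k$ for $a\in[\kappa_i]$.
\item For each $k$ separately, apply Lemma~\ref{lem:fact} with $B=1$.
\item Multiply the $b$-th output by $\alpha_{\kappa_ib}X^{\kappa_ib}$, and sum
over $b$.
\end{enumerate}
Step (b) is a module by (M3), since its matrix has entries in $[0,1]$ with common
denominator $\lambda^{2J_iK_i}K_i!$. In steps (a) and (c), we apply
Proposition~\ref{prop:power} to the whole group at once. Summed over the
$i$-groups, the length is
\[
  \lo n\kappa_i+(n/J_{i-1}+1)J_i\lo nJ .
\]

\emph{The block $i=1$.}
We apply this factor last, so only the sum $\sum_k\mathcal E_1(\mu_kX)w_k$ over
each $1$-group is needed. Proceed as above, but in step (b) apply
Lemma~\ref{lem:fact} to the whole group, which has $B\le J$ members. The length
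for one group is $\lo J\kappa_1+\beta_1+J_1=O(J^2)$. There are at most $n/J+1$
groups, so the total is $\lo nJ$.

Adding the real parts of the group sums gives an integer congruent to
$\widehat F$ modulo $M$. By (M1), it has $\lo\log M\lo nJ$ bits.
Lemmas~\ref{lem:decode} and~\ref{lem:grid} now give a network of size
$\lo nJ\lo n^{5/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weier}]
Truncate either series after $n=O(\log1/\varepsilon)$ terms, so that the tail and
the approximation error are each at most $\varepsilon/2$. For \eqref{eq:weier},
apply Theorem~\ref{thm:lac} with $z_k=a^k$.

For the second series, take $d=L=1$ and $A_0=A_1=a$, with all other $A_j$ zero.
Let $B=c\,(g-g(0))$ on $[0,1]$ and $B=0$ elsewhere. For small $c,\rho>0$ we have
$B\in\mathcal A_\rho$, and $(V^kB)(x)=c\,a^k(g(2^kx)-g(0))$ on $[0,1]$. Apply
Theorem~\ref{thm:main}(i), divide by $c$, and add a constant.
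\end{proof}

\section{Conclusions}

For binary affine refinement with stage-dependent, uniformly analytic forcing,
and for every mask whose transition matrices have positive joint spectral radius,
the worst-case network size for $n$ stages at accuracy $2^{-n}$ is
$n^{3/2+o(1)}$. For lacunary Fourier sums with an integer base, size
$n^{5/4+o(1)}$ suffices. Both bounds lie below the cost $n^2$ of treating the
stages separately. The saving is possible because the value of an individual
stage is never extracted: it is present only as a residue class until the whole
sum is decoded.

We do not know the optimal exponent for the Weierstrass function, or for a single
analytic profile repeated at every stage. We also leave open whether the factor
$n^{o(1)}$ can be removed, and whether the same exponents can be attained at
fixed width.

\end{document}
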